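\documentclass[12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RA}{\ensuremath{\mathtt{RA}}}
\newcommand{\SRA}{\ensuremath{\mathtt{SRA}}}
\newcommand{\WRA}{\ensuremath{\mathtt{WRA}}}
\newcommand{\CM}{\ensuremath{\mathtt{CM}}}
\newcommand{\Cons}[1]{\ensuremath{#1\mbox{-}\mathtt{Cons}}}
\newcommand{\NL}{\ensuremath{\mathsf{NL}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\po}{\mathrel{\mathtt{po}}}
\newcommand{\rf}{\mathrel{\mathtt{rf}}}
\newcommand{\hb}{\mathrel{\mathtt{hb}}}
\newcommand{\hbq}{\mathrel{\mathtt{hb}^{?}}}
\newcommand{\pco}{\mathtt{pco}}
\newcommand{\Wr}{\mathsf{W}}
\newcommand{\Rd}{\mathsf{R}}
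\newcommand{\M}{\mathcal{M}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\qi}{q_{\mathtt{init}}}
\newcommand{\ty}{\mathsf{ty}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\good}{\mathit{good}}
\newcommand{\dflt}{\mathit{def}}
\newcommand{\out}{\mathit{out}}
\newcommand{\itest}{\mathsf{test}}
\newcommand{\istep}{\mathsf{step}}

\begin{document}

\begin{frontmatter}

\title{The fine-grained complexity of verifying release-acquire consistency of register machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A register machine models a memory implementation that stores and copies data without inspecting it. Abdulla, Anastasiadi, Atig, Exibard and Grahn studied whether all runs of such a machine respect the Release-Acquire (\RA) semantics, or its Weak (\WRA) or Strong (\SRA) variant. For machines with $n$ transitions they obtained an $\bigO(n^5)$ algorithm for \WRA, and they showed the other two problems to be \PSPACE-complete. We verify \WRA{} in time $\bigO(n^{5/2})$, with no restriction on the number of threads. For every fixed number $k\ge2$ of threads, we verify \RA{} and \SRA{} in time $\bigO(n^{2k+1/2})$. Under the combinatorial clique hypothesis, the exponents for \WRA{} and \SRA{} are optimal among combinatorial algorithms, and the exponent for \RA{} is within $1$ of optimal. Under the Strong Exponential Time Hypothesis, no algorithm of any kind has an exponent below $2$, $2k$ and $2k-1$, respectively. We also show that verifying \WRA{} is \NL-complete, as is verifying \RA{} or \SRA{} for fixed $k\ge 2$.
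\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A consistency model specifies which values the reads of a concurrent program may return. The Release-Acquire (\RA) fragment of C11 and its strong (\SRA) and weak (\WRA) variants are among the best understood models below sequential consistency \cite{LGV16,LB22}. They also describe replicated data stores, where \WRA{} and \SRA{} appear as causal consistency and causal convergence \cite{BEGH17,LB22}.

An implementation can be checked against such a model in two ways. \emph{Testing} examines one execution, and \emph{verification} examines all of them. Abdulla, Anastasiadi, Atig, Exibard and Grahn \cite{AAAEG} studied verification for implementations given as \emph{register machines}. These are finite automata that accept values from threads, move them between registers, and hand them back. Their main theorem \cite[Theorem~3.1]{AAAEG} states that \WRA{} can be verified in time $\bigO(n^5)$, where $n$ is the number of transitions, and that verifying \RA{} and \SRA{} is \PSPACE-complete.

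The control graph of a protocol can be very large even when it serves only a few threads, so the exponent of $n$ matters. No lower bound accompanies the exponent $5$. Moreover, the hardness proof for \RA{} and \SRA{} uses an unbounded number of threads, and so does not tell us what two or three threads cost. This paper addresses both points.

\medskip\noindent\textbf{Related Work.}
The closest work is \cite{AAAEG}, and to our knowledge its bounds are the best published for these problems. Bouajjani et al.\ \cite{BEGH17} characterized variants of causal consistency by forbidden patterns. They proved that verifying the weakest variant is $\mathsf{EXPSPACE}$-complete for a richer class of data-independent implementations. Verifying sequential consistency of finite-state protocols is undecidable \cite{AMP00}. Qadeer \cite{Qadeer03} gave an algorithm for data-independent protocols in which the logical order of writes is their temporal order. Both \cite{Qadeer03} and \cite{AAAEG} shorten a forbidden cycle that returns to a thread, and we use this idea too. Testing under the \RA{} family \cite{Tunc23,GKSS26} and reachability for programs running under \RA{} \cite{CP26} are different problems, as their input is an execution or a client program.

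Our lower bounds are related to those for the intersection of finite automata. A fast enough algorithm for that problem would refute the Strong Exponential Time Hypothesis (SETH) \cite{OW20}, and Chistikov and Rino \cite{CR26} reduce the detection of $(d+1)$-cliques to the intersection of $d$ nondeterministic automata. Representing the state of an automaton by the register that holds a distinguished value is an idea of \cite[Section~4]{AAAEG}.

Our algorithm combines three known techniques. It skips transitions that are irrelevant to the tracked data, as in sparse dataflow analysis \cite{CCF91}. It treats items of high and low degree separately, as in \cite{AYZ97}. It also solves a family of closely related graph problems by divide and conquer on compressed graphs, as in offline dynamic graph algorithms \cite{Eppstein94,LS13}.

\medskip\noindent\textbf{Contribution.}
Table~\ref{tab:results} summarizes the results, which are stated in Theorem~\ref{thm:main}.
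\begin{itemize}
\item \WRA{} can be verified in time $\bigO(n^{5/2})$ for any number of threads. For a fixed number $k\geq 2$ of threads, \RA{} and \SRA{} can be verified in time $\bigO(n^{2k+1/2})$. All three problems lie in \NL{} (Section~\ref{sec:upper}).
\item Under the combinatorial clique hypothesis, no combinatorial algorithm has a smaller exponent for \WRA{} or \SRA. For \RA{} our bounds differ by a factor of $n$. We also prove lower bounds for arbitrary algorithms under SETH, and \NL-hardness (Section~\ref{sec:lower}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c}
 & Bound in \cite{AAAEG} & Upper bound & Clique & SETH\\ \hline
\WRA & $\bigO(n^5)$ & $\bigO(n^{5/2})$ & $5/2$ & $2$\\
\SRA, $k$ threads & \PSPACE & $\bigO(n^{2k+1/2})$ & $2k+1/2$ & $2k$\\
\RA, $k$ threads & \PSPACE & $\bigO(n^{2k+1/2})$ & $2k-1/2$ & $2k-1$
\end{tabular}
\caption{Results for fixed $k\ge2$. The last two columns are conditional lower bounds on the exponent of $n$. The column ``Clique'' concerns combinatorial algorithms only.}
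\label{tab:results}
\end{table}

The algorithm has two parts. We first show that a violation can be followed by $t$ tokens that move between registers, threads and variables, where $t=2$ for \WRA{} and $t\le 2k$ otherwise. A direct search over states and token positions takes time $\bigO(n^{t+1})$. We then save a factor $\sqrt n$, using the fact that a transition mentions only a constant number of positions. The lower bounds show that the remaining half in the exponent has a cause: a token can store two vertices of a graph with $\sqrt n$ vertices, and the control graph can supply one more.

\section{Preliminaries}\label{sec:prelim}

We recall the setting of \cite{AAAEG}. For a relation $R$, we write $R^?$ and $R^+$ for its reflexive and its transitive closure. We put $[N]=\{1,\dots,N\}$. Running times refer to a random access machine with words of logarithmic length.

\subsection{Register Machines}

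\begin{definition}
Let $\Theta$, $\mathcal V$ and $\mathtt{Regs}$ be disjoint finite sets of threads, variables and registers. A \emph{register machine} $\M=\langle Q,\qi,\Delta\rangle$ has a finite set $Q$ of states, an initial state $\qi$, and a finite set $\Delta$ of transitions $\langle q,o,q'\rangle$. The operation $o$ is one of the following.
\begin{itemize}
\item A \emph{write} $(\Wr,\theta,x,a)$: thread $\theta$ writes a value to variable $x$, and the value is assigned to register $a$.
\item A \emph{read} $(\Rd,\theta,x,a)$: thread $\theta$ reads $x$ and obtains the content of $a$.
\item A \emph{copy} $a:=b$: the content of $b$ is assigned to $a$.
\end{itemize}
\end{definition}

The \emph{size} of $\M$ is $n=|\Delta|$. We assume that every state, thread, variable and register occurs in a transition, so there are $\bigO(n)$ of each. An \emph{$\epsilon$-transition} is one labelled by a copy $a:=a$.

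A \emph{run} is a finite path of transitions from $\qi$, together with values for its writes. The values do not influence which transitions can be taken. As in \cite{AAAEG}, only differentiated runs are considered: we take all written values to be distinct from each other and from the initial content of the registers. A run is then determined by its path up to renaming, and we identify a written value with the write that produced it.

\subsection{Execution Graphs}

The \emph{events} of a run are its occurrences of reads and writes. A run is \emph{well formed} if each read returns the value of a write to the same variable. A machine is well formed if all its runs are. In the terminology of \cite{AAAEG}, this excludes \emph{ghost reads}, which return an initial content, and \emph{mismatched variables}.

The execution graph of a well-formed run has the following relations.
\begin{itemize}
\item \emph{Program order}: $e\po e'$ if $e$ precedes $e'$ and they have the same thread.
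\item \emph{Reads-from}: $s\rf r$ if the read $r$ returns the value of the write $s$.
\item \emph{Happens-before}: ${\hb}=({\po}\cup{\rf})^+$. It is contained in the order of the run, and is therefore acyclic.
\item \emph{Partial coherence}: a \emph{conflict} on $x$ is a triple $(w,s,r)$ of two distinct writes and a read, all on $x$, such that $w\hb r$ and $s\rf r$. The relation $\pco_x$ consists of the pairs $(w,s)$ that extend to a conflict on $x$, and $\pco=\bigcup_x\pco_x$.
\end{itemize}

\subsection{Consistency Models}

\begin{definition}\label{def:models}
A well-formed run satisfies
\begin{itemize}
\item \WRA{} if it has no conflict $(w,s,r)$ with $s\hb w$;
\item \RA{} if ${\hb}\cup\pco_x$ is acyclic for every variable $x$;
\item \SRA{} if ${\hb}\cup\pco$ is acyclic.
\end{itemize}
A run that is not well formed violates all three models.
\end{definition}

This is \cite[Definition~4]{AAAEG}, together with the convention of that paper on ghost reads and mismatched variables. There, \WRA{} is phrased as the acyclicity, for each write $w$, of the relation that links a write $s$ on the variable of $w$ to $s'$ whenever $s\hb w\hb r$ and $s'\rf r$ for some $r$. That relation is a Cartesian product, so it is acyclic exactly when it is irreflexive, which is the condition above.

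For a model \CM, the problem \Cons{\CM} asks whether all runs of a given machine satisfy \CM. We write $\Cons{\CM}_k$ for its restriction to machines with at most $k$ threads.

\subsection{Hardness Hypotheses}

SETH \cite{IP01} implies that for no $\varepsilon>0$ can satisfiability of CNF formulas with $v$ variables and $c$ clauses be decided in time $2^{(1-\varepsilon)v}c^{\bigO(1)}$. The \emph{combinatorial clique hypothesis} (see \cite{ABV15}) states that for no $d\ge3$ and $\varepsilon>0$ does a combinatorial algorithm detect $d$-cliques in $N$-vertex graphs in time $\bigO(N^{d-\varepsilon})$. The word ``combinatorial'' is customary but informal, and is meant to exclude fast matrix multiplication. Our algorithms use only graph searches and unions of bit vectors, and our reductions only write down a machine. We state the lower bounds as implications, which do not depend on either hypothesis.

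\section{Algorithmic results for \WRA, \RA{} and \SRA}\label{sec:upper}

\begin{theorem}\label{thm:main}
Fix $k\ge2$, and let $n$ denote the size of the input machine.
\begin{enumerate}
\item \Cons{\WRA} can be decided in deterministic time $\bigO(n^{5/2})$. The problems $\Cons{\RA}_k$ and $\Cons{\SRA}_k$ can be decided in deterministic time $\bigO(n^{2k+1/2})$.
\item These three problems are \NL-complete.
\item Put $t=2$ for \Cons{\WRA}, $t=2k$ for $\Cons{\SRA}_k$, and $t=2k-1$ for $\Cons{\RA}_k$, and let $0<\varepsilon\le1$. An algorithm for the problem with running time $\bigO(n^{t+1/2-\varepsilon})$ yields, by a combinatorial reduction, an algorithm that detects $(2t+1)$-cliques in $N$-vertex graphs in time $\bigO(N^{2t+1-2\varepsilon})$. An algorithm with running time $\bigO(n^{t-\varepsilon})$ refutes SETH.
\end{enumerate}
The lower bounds for \Cons{\WRA} hold already for two threads and one variable.
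\end{theorem}

This section proves the upper bounds. The lower bounds are proved in Section~\ref{sec:lower}.

\subsection{Ghost Reads and Mismatched Variables}

Well-formedness can be checked by backward search \cite[Sections~3.2 and~3.3]{AAAEG}. We need a quadratic bound for this search, and we need the table that it produces.

For registers $a,b$ and an operation $o$, write $a\to_o b$ if $o$ is the copy $b:=a$, or if $a=b$ and $o$ does not assign to $a$. Thus $a\to_o b$ says that $b$ inherits the content that $a$ had before $o$. For given $o$ and $b$ there is at most one such $a$. For a sequence $\sigma$ of operations, $\to_\sigma$ is the composition of these relations. Define $\ty(q,a)$ as the set of variables $x$ such that some path from $q$ is labelled $\sigma\cdot(\Rd,\theta,x,b)$ with $a\to_\sigma b$.

\begin{lemma}\label{lem:types}
The machine $\M$ is well formed if and only if
\begin{enumerate}
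\item[(a)] $\ty(\qi,a)=\emptyset$ for every register $a$, and
\item[(b)] $\ty(q',a)\subseteq\{x\}$ for every transition $\langle q,(\Wr,\theta,x,a),q'\rangle$ with $q$ reachable.
\end{enumerate}
In that case $|\ty(q,a)|\le1$ for every reachable $q$ and every $a$. In time $\bigO(n^2)$ one can decide whether $\M$ is well formed and, if so, compute $\ty$ on the reachable states.
\end{lemma}

\begin{proof}
Condition (a) fails exactly when a read in some run returns an initial content. Condition (b) fails exactly when a read in some run returns a value written to another variable. If $q$ is reachable and $x,y\in\ty(q,a)$, then any run to $q$ has two extensions in which the value held by $a$ is read, on $x$ and on $y$ respectively. Well-formedness forces $x=y$.

To compute $\ty$, delete the unreachable states and put $x$ into $\ty(q,a)$ for each transition $\langle q,(\Rd,\theta,x,a),q'\rangle$. Whenever $x$ is newly put into $\ty(q',b)$, put it into $\ty(q,a)$ for each transition $\langle q,o,q'\rangle$ with $a\to_o b$. Reject as soon as a set has two elements. Each pair $(q',b)$ is processed at most once, at a cost proportional to the in-degree of $q'$, so the total time is $\bigO(n^2)$. Finally, check (a) and (b).
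\end{proof}

Until Section~\ref{sec:assemble} we assume that $\M$ is well formed.

\subsection{Short Violations}

An \emph{$m$-ring} in a run is a sequence of conflicts $(w_i,s_i,r_i)$, indexed by $i\in\mathbb Z_m$, such that $s_{i-1}\hbq w_i$ for all $i$. It is \emph{tight} if $s_{i-1}=w_i$ for all $i$.

\begin{lemma}\label{lem:rings}
A well-formed run with at most $k$ threads violates
\begin{itemize}
\item \WRA{} if and only if it has a $1$-ring;
\item \SRA{} if and only if it has an $m$-ring with $1\le m\le k$;
\item \RA{} if and only if it has a $1$-ring, or a tight $m$-ring with $2\le m\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim is Definition~\ref{def:models}, since the two writes of a conflict are distinct. The relation $\hb$ is transitive and acyclic. Hence ${\hb}\cup\pco$ has a cycle exactly when there is a ring, and ${\hb}\cup\pco_x$ has a cycle exactly when there is a ring whose conflicts are all on $x$.

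In either case take a shortest such ring. Suppose that $s_i$ and $s_j$ have the same thread for some $i\ne j$, say $s_i\hbq s_j$. Then $s_i\hbq w_{j+1}$. The conflicts with indices $j+1,\dots,i$, taken cyclically, therefore form a ring that omits index $j$, a contradiction. So the $s_i$ have distinct threads, and $m\le k$. This settles \SRA.

If all conflicts of the shortest ring are on $x$ and $m\ge2$, then $s_{i-1}\neq s_i$ and $s_{i-1}\hb r_i$. The triples $(s_{i-1},s_i,r_i)$ thus form a tight ring. Conversely, a $1$-ring or a tight ring has all its conflicts on one variable. This settles \RA.
\end{proof}

The relations $\rf$ and $\hb$ can be followed along a run one operation at a time. Define
\[
\begin{aligned}
\In(\Wr,\theta,x,a)&=\{\theta\}, & \Out(\Wr,\theta,x,a)&=\{\theta,a\},\\
\In(\Rd,\theta,x,a)&=\{\theta,a\}, & \Out(\Rd,\theta,x,a)&=\{\theta\},
\end{aligned}
\]
and let both sets be empty for a copy. For $\ell,\ell'\in\mathtt{Regs}\cup\Theta$, write $\ell\Rightarrow_o\ell'$ if
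\begin{enumerate}
\item[(i)] $\ell$ and $\ell'$ are registers and $\ell\to_o\ell'$, or
\item[(ii)] $\ell=\ell'$ is a thread, or
\item[(iii)] $\ell\in\In(o)$ and $\ell'\in\Out(o)$.
\end{enumerate}
Again $\Rightarrow_\sigma$ denotes the composition along a sequence $\sigma$.

\begin{lemma}\label{lem:flow}
Let the event $e$ precede the event $e'$ in a run, and let $\sigma$ be the sequence of operations strictly between them.
\begin{enumerate}
\item[(a)] $e\rf e'$ if and only if $e$ is a write to a register $a$, $e'$ is a read from a register $b$, and $a\to_\sigma b$.
\item[(b)] $e\hb e'$ if and only if $\ell\Rightarrow_\sigma\ell'$ for some $\ell\in\Out(e)$ and $\ell'\in\In(e')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because written values are distinct. For (b), first consider a sequence of moves from $\Out(e)$ to $\In(e')$ that uses only (i) and (ii). It either stays on one thread or stays among the registers. A sequence of the first kind exists exactly when $e\po e'$. By (a), one of the second kind exists exactly when $e\rf e'$. Cutting an arbitrary sequence at its moves of kind (iii) therefore gives a path from $e$ to $e'$ in ${\po}\cup{\rf}$. Conversely, the sequences for the edges of such a path can be joined by moves of kind (iii) at its inner events.
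\end{proof}

\subsection{Tracking Violations with Tokens}

The set of \emph{places} is $P=\mathtt{Regs}\cup\Theta\cup\mathcal V\cup\{\bot\}$. A transition \emph{touches} $\bot$ and the registers, thread and variable named in its operation. So it touches at most four places.

\begin{definition}\label{def:tokens}
A \emph{$t$-token system} over $\M$ has a set of \emph{modes} of constant size. Its \emph{configurations} are the triples $(q,\mu,p)$ of a state, a mode and a tuple $p\in P^t$ of token positions. Each \emph{step} is taken along a transition $\delta=\langle q,o,q'\rangle$, and leads from a configuration with state $q$ to one with state $q'$. We require the following.
\begin{enumerate}
\item[(T1)] The steps from a given configuration along a given transition can be listed in constant time.
\item[(T2)] If $\delta$ touches no component of $p$, then there is exactly one step from $(q,\mu,p)$ along $\delta$, and it leads to $(q',\mu,p)$.
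\item[(T3)] A token that changes its place in a step along $\delta$ arrives at a place touched by $\delta$.
\end{enumerate}
The constants may depend on $t$, but not on $\M$.
\end{definition}

We now build a system $\Sys_m$ that looks for an $m$-ring. It has two tokens $H_i$ and $V_i$ for each $i\in\mathbb Z_m$. The token $H_i$ follows $s_{i-1}\hbq w_i\hb r_i$. The token $V_i$ follows $s_i\rf r_i$, and it also checks that $w_i$ and $s_i$ have the same variable. Thanks to Lemma~\ref{lem:types}, this check needs no additional token.

There are $3m$ \emph{marks} $\hat w_i,\hat s_i,\hat r_i$, and the mode $\mu$ is the set of marks used so far. A step along $\langle q,o,q'\rangle$ chooses a set $F$ of marks disjoint from $\mu$ and changes the mode to $\mu\cup F$. For each $i$, the choice is subject to two constraints:
\begin{itemize}
\item $F$ may contain $\hat w_i$ or $\hat s_i$ only if $o$ is a write, and may not contain both;
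\item $F$ may contain $\hat r_i$ only if $o$ is a read and $\hat w_i,\hat s_i\in\mu$.
\end{itemize}
If $F\neq\emptyset$, let $x$ and $a$ be the variable and the register of $o$. Each token obeys the first rule below whose premise holds. The step is impossible if the requirement of that rule fails, or if the rule offers no move.
\begin{enumerate}
\item[(H1)] If $\hat s_{i-1}\in F$, then $H_i$ must be on $\bot$, and moves to a place in $\Out(o)$.
\item[(H2)] If $\hat w_i\in F$, then $H_i$ must be in $\In(o)$, and moves to a place in $\Out(o)$.
\item[(H3)] If $\hat r_i\in F$, then $H_i$ must be in $\In(o)$, and moves to $\bot$.
\item[(H4)] Otherwise $H_i$ moves along $\Rightarrow_o$ if it is on a register or a thread, and stays where it is if not.
\end{enumerate}
\begin{enumerate}
\item[(V1)] If $\hat s_i\in F$, then $V_i$ must be on $\bot$ or on $x$, and moves to $a$.
\item[(V2)] If $\hat w_i\in F$ and $\hat s_i\notin\mu$, then $V_i$ moves to $x$.
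\item[(V3)] If $\hat w_i\in F$ and $\hat s_i\in\mu$, then $V_i$ must be on a register $b$ with $x\in\ty(q,b)$, and moves along $\to_o$.
\item[(V4)] If $\hat r_i\in F$, then $V_i$ must be on $a$, and moves to $\bot$.
\item[(V5)] Otherwise $V_i$ moves along $\to_o$ if it is on a register, and stays where it is if not.
\end{enumerate}
The system starts in state $\qi$ with the empty mode and all tokens on $\bot$. It \emph{accepts} if it can reach a configuration in which all marks are used and all tokens are on $\bot$. For $m\ge2$, the system $\Sys'_m$ is obtained by allowing only those sets $F$ that, for every $i$, contain both or neither of $\hat s_{i-1}$ and $\hat w_i$.

\begin{example}
The run
\[
(\Wr,\theta,x,a)\ (\Wr,\theta,x,b)\ (\Wr,\theta,y,c)\ (\Rd,\phi,y,c)\ (\Rd,\phi,x,a)
\]
is the example of a \WRA{} violation used in \cite{AAAEG}. The system $\Sys_1$ uses $\hat s_1$, $\hat w_1$ and $\hat r_1$ at the first, second and last event. The successive positions of $H_1$ are $\theta,\theta,c,\phi,\bot$, and those of $V_1$ are $a,a,a,a,\bot$.
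\end{example}

\begin{proposition}\label{prop:tokens}
The system $\Sys_m$ accepts if and only if some run of $\M$ has an $m$-ring, and $\Sys'_m$ accepts if and only if some run has a tight $m$-ring. For fixed $m$, and given the table $\ty$, both are $2m$-token systems.
\end{proposition}

\begin{proof}
($\Rightarrow$) An accepting sequence of steps follows a run of $\M$. Let $w_i,s_i,r_i$ be the events at which the marks are used. By the constraints on $F$, the events $w_i$ and $s_i$ are distinct writes, and $r_i$ is a read that comes after both.

The token $H_i$ is on $\bot$ until $s_{i-1}$. As $\bot\notin\In(o)$, rule (H2) prevents $w_i$ from preceding $s_{i-1}$. The moves of $H_i$ and Lemma~\ref{lem:flow}(b) now give $s_{i-1}\hbq w_i\hb r_i$.

Between $s_i$ and $r_i$, the token $V_i$ moves along the relations $\to_o$. So $s_i\rf r_i$ by Lemma~\ref{lem:flow}(a), and these two events have the same variable by well-formedness. If $w_i$ precedes $s_i$, then $V_i$ waits on the variable of $w_i$, and (V1) forces $s_i$ to have that variable. Otherwise (V3) applies at $w_i$, so the variable of $w_i$ lies in $\ty(q,b)$. The moves of $V_i$ from that point on show that the variable of $r_i$ also lies in $\ty(q,b)$. The two variables are equal by Lemma~\ref{lem:types}. Hence the triples $(w_i,s_i,r_i)$ are conflicts and form a ring.

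($\Leftarrow$) Given a ring in a run, use each mark at the corresponding event, and move the tokens along the sequences provided by Lemma~\ref{lem:flow}. The requirement of (V1) holds because $w_i$ and $s_i$ have the same variable. That of (V3) holds because the value under $V_i$ is later returned by $r_i$, which has the variable of $w_i$. The remaining requirements hold by the choice of the sequences.

In both directions, the additional constraint of $\Sys'_m$ says precisely that $s_{i-1}=w_i$ for all $i$.

Conditions (T1) and (T3) can be read off the rules. For (T2), note that if $F\ne\emptyset$, then one of (H1)--(H3) applies to some token and requires it to be on a touched place. So if no token is on a touched place, then $F=\emptyset$. Rules (H4) and (V5) then offer each token exactly one move, which is to stay.
\end{proof}

\subsection{Reachability in Token Systems}

\begin{proposition}\label{prop:reach}
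Fix $t\ge2$. Given a $t$-token system over a machine of size $n$ and a configuration $(q_0,\mu_0,\bot^t)$, the configurations of the form $(q,\mu,\bot^t)$ that are reachable from it can be computed in time $\bigO(n^{t+1/2})$.
\end{proposition}

The \emph{weight} $d(\ell)\ge1$ of a place $\ell$ is the number of transitions that touch it. For $U\subseteq P$ put $d(U)=\sum_{\ell\in U}d(\ell)$, so that $|P|\le d(P)\le4n$. Choose $h$ with $\sqrt n\le2^h<2\sqrt n$. A place is \emph{heavy} if it is $\bot$ or has weight greater than $2^h$, and \emph{light} otherwise. There are at most $4\sqrt n+1$ heavy places. A tuple is light if all its components are, and heavy otherwise.

For $U\subseteq P$ we use the following notation.
\begin{itemize}
\item $\Delta(U)$ is the set of transitions that touch a member of $U$.
\item $T(U)$ is the set of their sources and targets, so $|T(U)|\le 2d(U)$.
\item $C(U)$ is the set of pairs $(q,q')\in T(U)^2$ such that some path from $q$ to $q'$, possibly empty, uses no transition of $\Delta(U)$.
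\end{itemize}
We apply this notation to a tuple through its set of components. The relation $C(p)$ describes where the control can go while the tokens rest on $p$.

\begin{lemma}\label{lem:closures}
For fixed $t\ge2$, the relations $C(p)$ for all light tuples $p\in P^t$ can be computed, as Boolean matrices, in total time $\bigO(n^{t+1/2})$.
\end{lemma}

\begin{proof}
We build partitions $\Pi_0,\dots,\Pi_h$ of the light places. The blocks of $\Pi_0$ are singletons. To obtain $\Pi_j$ from $\Pi_{j-1}$, merge the two lightest blocks for as long as their total weight is at most $2^j$. This takes time $\bigO(n\log^2 n)$ altogether. Every block has weight at most $2^h$. At most one block of $\Pi_j$ has weight at most $2^{j-1}$, so
\[
|\Pi_j|\le 8n/2^j+1=\bigO(n/2^j).
\]
For $j<h$ and $A\in\Pi_j$, let $A^+$ be the block of $\Pi_{j+1}$ that contains $A$. Either $A^+=A$ or $d(A^+)\le2^{j+1}$.

For $j=h,h-1,\dots,0$, we compute $C(A_1\cup\dots\cup A_t)$ for all tuples $(A_1,\dots,A_t)\in\Pi_j^t$. Level $0$ is the required output.

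\emph{Level $h$.} There are $\bigO(n^{t/2})$ tuples of blocks. For each of them, with union $U$, we search the graph $(Q,\Delta\setminus\Delta(U))$ from each of the $\bigO(\sqrt n)$ states in $T(U)$. The total time is $\bigO(n^{(t+3)/2})$, which is $\bigO(n^{t+1/2})$ because $t\ge2$.

\emph{Level $j<h$.} For a tuple of blocks, put $U=\bigcup_iA_i$, $U^+=\bigcup_iA_i^+$ and $D=d(U^+)$. The matrix $C(U^+)$ is known, and has dimension at most $2D$. A transition in $\Delta(U^+)\setminus\Delta(U)$ touches a block $A_i^+\neq A_i$. So there are at most $t\,2^{j+1}$ such transitions, and their endpoints lie in $T(U^+)$.

Take a copy of $C(U^+)$ and insert these transitions one at a time. To insert a transition from $q$ to $q'$, replace every row that contains $q$ by its union with the row of $q'$. A shortest path uses the new transition at most once. Hence, after each insertion, the matrix describes reachability between the states of $T(U^+)$ in the enlarged graph. At the end, its restriction to $T(U)$ is $C(U)$.

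Listing the transitions, copying the matrix and restricting it take time $\bigO(D^2)$. With rows stored as bit vectors, one insertion takes time $\bigO(D+D^2/\log n)$. Summing over all tuples of level $j$, we have
\[
\sum D\;\le\; t\,|\Pi_j|^{t-1}\sum_{A\in\Pi_j}\bigl(d(A)+2^{j+1}\bigr)
\;=\;\bigO\bigl((n/2^j)^{t-1}\,n\bigr)\;=\;\bigO(n^t/2^j).
\]
Since $D\le t\,2^h$, also $\sum D^2=\bigO(n^{t+1/2}/2^j)$. The cost of level $j$ is therefore
\[
\bigO\Bigl(\sum D^2+2^j\sum D+\frac{2^j}{\log n}\sum D^2\Bigr)
=\bigO\Bigl(\frac{n^{t+1/2}}{2^j}+n^t+\frac{n^{t+1/2}}{\log n}\Bigr).
\]
The sum over the $h=\bigO(\log n)$ levels is $\bigO(n^{t+1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reach}]
Call a step from $(q,\mu,p)$ along $\delta$ \emph{idle} if $p$ is light and $\delta\notin\Delta(p)$. We search a graph $K$ in which idle steps are replaced by shortcuts. Its vertices are the configurations $(q,\mu,p)$ such that $p$ is heavy or $q\in T(p)$. Its edges are
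\begin{itemize}
\item all steps that are not idle, and
\item a \emph{shortcut} from $(q,\mu,p)$ to $(q',\mu,p)$ whenever $p$ is light and $(q,q')\in C(p)$.
\end{itemize}
We check that both ends of a non-idle step, from $(q,\mu,p)$ to $(q',\mu',p')$ along $\delta$, are vertices. If $p$ is light, then $\delta\in\Delta(p)$, and so $q\in T(p)$. If $p'$ is light, then $\delta\in\Delta(p')$: this follows from (T3) when $p'\ne p$, and from the previous sentence when $p'=p$. So $q'\in T(p')$.

By (T2), every shortcut expands into a sequence of idle steps. Conversely, consider a sequence of steps between two configurations with the heavy tuple $\bot^t$. Each maximal block of idle steps in it is preceded and followed by a non-idle step, so its two ends are vertices of $K$. By (T2), the mode and the tuple are constant in the block, so the block can be replaced by a shortcut. Thus $K$ preserves reachability between configurations with tuple $\bot^t$.

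It remains to bound the size of $K$. There are $\bigO(n^{t-1/2})$ heavy tuples, and each contributes $\bigO(n)$ vertices and outgoing edges. A light tuple $p$ contributes $\bigO(d(p)^2)$ of them, and
\[
\sum_{p\text{ light}}d(p)^2\;\le\; t\,2^h\sum_{p\in P^t}d(p)\;\le\; t\,2^h\cdot t\,|P|^{t-1}d(P)\;=\;\bigO(n^{t+1/2}).
\]

To address vertices in constant time, we tabulate the rank of $q$ in $T(\{\ell\})$ for all states $q$ and places $\ell$, which takes time $\bigO(n^2)$. A state of $T(p)$ is then named by the first index $i$ with $q\in T(\{p_i\})$ and by its rank in that set. By (T1) and Lemma~\ref{lem:closures}, we can construct and search $K$ in time $\bigO(n^{t+1/2})$.
\end{proof}

\subsection{The Time and Space Bounds}\label{sec:assemble}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Delete the unreachable states, together with the places that no remaining transition touches. Apply Lemma~\ref{lem:types}, and reject if the machine is not well formed. Otherwise, by Lemma~\ref{lem:rings} and Proposition~\ref{prop:tokens}, the machine violates
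\begin{itemize}
\item \WRA{} exactly when $\Sys_1$ accepts;
\item \SRA{} exactly when one of $\Sys_1,\dots,\Sys_k$ accepts;
\item \RA{} exactly when one of $\Sys_1,\Sys'_2,\dots,\Sys'_k$ accepts.
\end{itemize}
The system $\Sys_1$ has two tokens, whatever the number of threads, and the others have at most $2k$. Proposition~\ref{prop:reach} gives the time bounds.

For the space bound, the statement $x\in\ty(q,a)$ can be certified in nondeterministic logarithmic space by guessing a path. The same holds for a failure of condition (a) or (b) of Lemma~\ref{lem:types}. A configuration of $\Sys_m$ or $\Sys'_m$ occupies $\bigO(m\log n)$ bits. A nondeterministic algorithm can therefore either certify that $\M$ is not well formed, or guess an accepting sequence of steps in one of the relevant systems, certifying each requirement of (V3) on the way. The second option is sound even if $\M$ is not well formed, because $\M$ then violates the model anyway. So violations of \WRA{} can be detected in nondeterministic space $\bigO(\log n)$, and those of \RA{} and \SRA{} in nondeterministic space $\bigO(k\log n)$. Membership in \NL{} follows, since \NL{} is closed under complement \cite{Immerman88,Szelepcsenyi88}.
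\end{proof}

\section{Lower bounds for \Cons{\WRA}, \Cons{\RA} and \Cons{\SRA}}\label{sec:lower}

All our lower bounds use one intermediate problem. We first simulate it with copy transitions, then turn the outcome of the simulation into a consistency violation, and finally encode cliques, satisfiability and graph reachability in it.

\subsection{Simulating Table Programs}

\begin{definition}
A \emph{table program} has cells $z_1,\dots,z_{2t}$, which range over $[N]$ and initially contain $1$. It consists of a directed multigraph with a start node, a final node and $L$ edges. Each edge carries one of the following instructions, where $E\subseteq[N]^2$ is given as a Boolean matrix.
\begin{itemize}
\item $\itest(i,j,E)$ can be executed only if $(z_i,z_j)\in E$, and changes nothing. We allow $i=j$.
\item $\istep(i,E)$ replaces $z_i$ by some $v$ with $(z_i,v)\in E$, and cannot be executed if there is none.
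\end{itemize}
The program \emph{accepts} if some execution leads from the start node to the final node.
\end{definition}

\begin{lemma}\label{lem:core}
From a table program with $2t$ cells one can construct a graph of $\bigO((L+t)N^2)$ copy transitions, called the \emph{core}, with an entry state, an exit state, and registers $\good_b,\dflt_b,\out_b$ for $b\in[t]$, such that the following holds. Suppose that on entry $\good_b$ and $\dflt_b$ hold two different values, called the \emph{good} and the \emph{default} value of $b$. Then:
\begin{enumerate}
\item[(a)] after every path from the entry to the exit, each $\out_b$ holds the good or the default value of $b$;
\item[(b)] there is such a path after which every $\out_b$ holds its good value if and only if the program accepts.
\end{enumerate}
The construction can be carried out in time $\bigO((L+t)N^2)$, and also in logarithmic space.
\end{lemma}

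\begin{proof}
The cells $z_{2b-1}$ and $z_{2b}$ are represented by \emph{bank} $b$, which consists of registers $a^b_{u,v}$, $\bar a^b_{u,v}$ and $c^b_v$ for $u,v\in[N]$. The bank \emph{encodes} $(u,v)$ if $a^b_{u,v}$ holds the good value and all its other registers hold the default value. It is \emph{dead} if all its registers hold the default value. To \emph{commit} bank $b$ is to follow a path of $\bigO(N^2)$ transitions that first performs $a^b_{u,v}:=\bar a^b_{u,v}$ for all $u,v$, and then copies $\dflt_b$ to all $\bar a^b_{u,v}$ and all $c^b_v$.

The nodes of the program are states of the core. A path from a new entry state to the start node makes every bank encode $(1,1)$. An edge of the program from $q$ to $q'$ is replaced by one of the following gadgets, with its own new states $f$, $g_u$ and $g'_v$.

\emph{A test within one bank $b$.} For each pair $(u,v)$ of values of $(z_{2b-1},z_{2b})$ that passes the test, add a transition from $q$ to $f$ labelled $\bar a^b_{u,v}:=a^b_{u,v}$. From $f$, commit bank $b$ and arrive at $q'$.

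In the next two gadgets we assume that the cells named in the instruction are the first cells of their banks. For a second cell, exchange the two subscripts in that bank.

\emph{$\itest(i,j,E)$ with $z_i$ in bank $b$ and $z_j$ in bank $b'\ne b$.} Add the transitions
\[
q\xrightarrow{\ \bar a^b_{u,y}\,:=\,a^b_{u,y}\ }g_u,\qquad
g_u\xrightarrow{\ \epsilon\ }g'_v\ \text{ if }(u,v)\in E,\qquad
g'_v\xrightarrow{\ \bar a^{b'}_{v,y}\,:=\,a^{b'}_{v,y}\ }f,
\]
where $u,v,y$ range over $[N]$. From $f$, commit both banks and arrive at $q'$.

\emph{$\istep(i,E)$ with $z_i$ in bank $b$.} Add the transitions
\[
q\xrightarrow{\ c^b_y\,:=\,a^b_{u,y}\ }g_u,\qquad
g_u\xrightarrow{\ \epsilon\ }g'_v\ \text{ if }(u,v)\in E,\qquad
g'_v\xrightarrow{\ \bar a^{b}_{v,y}\,:=\,c^b_y\ }f.
\]
From $f$, commit bank $b$ and arrive at $q'$.

From the final node, a chain of $t$ stages leads to a new exit state. Stage $b$ offers a choice among the copies $\out_b:=a^b_{u,v}$ for $u,v\in[N]$. Every family of transitions above has two indices, so the stated bounds on size, time and space hold.

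Suppose that on entering a gadget every bank is dead or encodes a pair. The same is true on leaving it, because exactly one register $\bar a^b_{u,v}$ of each affected bank is assigned before the commit. A dead bank stays dead. In a test gadget, the affected banks survive exactly when the chosen copies read the registers that hold the good values. Such a choice is available exactly when the encoded valuation passes the test, and the valuation is then unchanged. In a step gadget, a bank that encodes $(u,y)$ survives exactly when the path performs $c^b_y:=a^b_{u,y}$ and then $\bar a^b_{v,y}:=c^b_y$ for some $v$ with $(u,v)\in E$. The bank then encodes $(v,y)$.

By induction, the core can reach a node with the banks encoding a given valuation if and only if the program can reach that node with that valuation. In the last chain, $\out_b$ receives the good or the default value, and it can receive the good value exactly when bank $b$ is not dead. This proves (a) and (b).
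\end{proof}

\subsection{From the Core to a Violation}

A machine cannot detect that a bank has died. We therefore have to choose the default values so that every outcome is consistent, except the one in which all values are good.

\begin{proposition}\label{prop:wrap}
Let $k\ge2$, and let $(\CM,t)$ be one of $(\WRA,2)$, $(\SRA,2k)$ and $(\RA,2k-1)$. From a table program with $2t$ cells one can construct a well-formed machine of size $\bigO((L+t)N^2)$, with at most $k$ threads, that violates \CM{} if and only if the program accepts. The time and space bounds are those of Lemma~\ref{lem:core}. For \WRA, the machine has two threads and one variable.
\end{proposition}

\begin{proof}
The machine consists of a prologue, the core and an epilogue. The prologue is a path that performs some writes, each to its own register, and then copies the written values to the registers $\good_b$ and $\dflt_b$. The epilogue is a path of reads. It contains one read from $\out_b$ for each bank $b$, and we specify the good and default values of the bank by listing them with this read. Both values will belong to the variable of the read, so the machine is well formed by Lemma~\ref{lem:core}(a).

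A run that does not enter the epilogue has no reads and is consistent. Any other run extends to a \emph{complete} run, which finishes the epilogue, and violations persist under extension. By Lemma~\ref{lem:core}, it is enough to show that a complete run violates \CM{} exactly when all its reads return their good values.

\emph{The machine for \WRA.} Thread $\theta_1$ performs writes $\alpha$ and $\beta$ on $x$, in this order. Thread $\theta_2$ reads $x$ twice. The first read has good value $\beta$ and default value $\alpha$. The second has good value $\alpha$ and default value $\beta$. A violation consists of a read $r$ with $\alpha\rf r$ and $\beta\hb r$. Such a read exists exactly when the first read returns $\beta$ and the second returns $\alpha$.

\emph{The machine for \SRA.} We use threads $\theta_i$ and distinct variables $x_i,y_i$ for $i\in\mathbb Z_k$. In the prologue, $\theta_i$ performs four writes in the order
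\[
\alpha_i\text{ on }y_i,\qquad s_i\text{ on }x_i,\qquad w_{i+1}\text{ on }x_{i+1},\qquad \beta_i\text{ on }y_i.
\]
In the epilogue, $\theta_i$ performs the read $e_i$ and then the read $r_i$:
\begin{center}
\begin{tabular}{c|c|c|c}
read & variable & good value & default value\\ \hline
$e_i$ & $y_{i-1}$ & $\beta_{i-1}$ & $\alpha_{i-1}$\\
$r_i$ & $x_i$ & $s_i$ & $w_i$
\end{tabular}
\end{center}
This uses $2k$ banks.

\emph{The machine for \RA.} We modify the previous machine in three ways. All $x_i$ become a single variable $x$. The two writes $s_i$ and $w_{i+1}$ of $\theta_i$ become a single write. Finally, $r_1$ has no bank: it reads the register to which $s_1$ was written, so it always returns its good value. This uses $2k-1$ banks.

We analyse the last two machines together. All writes of a run precede all its reads. Hence no edge of ${\hb}\cup\pco$ leads from a read to a write, and $\hb$ coincides with $\po$ on writes. A cycle thus consists of $\po$- and $\pco$-edges between writes. Moreover, a write that happens before a read of $\theta_i$ belongs to $\theta_i$ or to $\theta_{i-1}$. These two threads are distinct because $k\ge2$.

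The only $\pco$-edge that $e_i$ can create is $(\alpha_{i-1},\beta_{i-1})$, which is already in $\po$. So no $\alpha_i$ has an incoming edge and no $\beta_i$ has an edge to a write, and these events lie on no cycle.

The only writes on $x_i$ in $\theta_i$ and $\theta_{i-1}$ are $s_i$ and $w_i$. We always have $s_i\hb r_i$. We have $w_i\hb r_i$ exactly when $e_i$ returns $\beta_{i-1}$ or $r_i$ returns $w_i$. Therefore $r_i$ creates
\begin{itemize}
\item only the \emph{forward} edge $(w_i,s_i)$, if $e_i$ and $r_i$ both return their good values;
\item only the \emph{backward} edge $(s_i,w_i)$, if $r_i$ returns its default value;
\item no edge in the remaining case.
\end{itemize}
Arrange the writes on the circle $w_1,s_1,w_2,s_2,\dots,w_k,s_k,w_1$. For \SRA, the link from $s_i$ to $w_{i+1}$ is a forward $\po$-edge. For \RA{} this link is contracted, which leaves a circle with $k$ links (two parallel links if $k=2$). Every edge between these writes lies on a link, and every link carries at most one edge. So there is a cycle exactly when all links carry edges and these have the same direction around the circle.

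The edges cannot all be backward. For \SRA{} the $\po$-edges prevent this, and for \RA{} the read $r_1$ never creates a backward edge. They are all forward exactly when all reads return their good values. In the machine for \RA, the resulting cycle lies in $\pco_x$, and so it violates \RA.
\end{proof}

\subsection{The Three Reductions}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $t\ge 2$ be as in the theorem. In each case we give a table program with $2t$ cells and apply Proposition~\ref{prop:wrap}.

\emph{Cliques.} Let $E\subseteq[N]^2$ be the edge relation of an undirected graph without loops. The program is a single path that executes
\begin{enumerate}
\item $\istep(i,[N]^2)$ for all $i\in[2t]$;
\item $\itest(i,j,E)$ for all $1\le i<j\le2t$;
\item $\istep(2t,E)$;
\item $\itest(i,2t,E)$ for all $i<2t$.
\end{enumerate}
The first two stages select a $2t$-clique. The third replaces its last vertex by a neighbour, and the fourth checks that this neighbour is adjacent to the other $2t-1$ vertices. As $E$ is irreflexive, the $2t+1$ vertices are distinct. So the program accepts exactly when the graph has a $(2t+1)$-clique. Since $L$ is constant, the machine has size $n=\bigO(N^2)$ and is built in time $\bigO(N^2)$. A running time of $\bigO(n^{t+1/2-\varepsilon})$ thus becomes $\bigO(N^{2t+1-2\varepsilon})$.

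\emph{Satisfiability.} Take a CNF formula with $v$ variables and $c$ clauses. Split its variables into $2t$ groups of size $\lceil v/(2t)\rceil$, adding unused variables if necessary. Identify $[N]$, for $N=2^{\lceil v/(2t)\rceil}$, with the assignments to one group. The program first executes $\istep(i,[N]^2)$ for all $i$. Then, for each clause in turn, it offers $2t$ parallel edges. The $i$-th edge carries $\itest(i,i,E)$, where $E$ consists of the pairs $(u,u)$ such that assigning $u$ to group $i$ satisfies the clause. The program accepts exactly when the formula is satisfiable. The machine has size $n=\bigO(c\,2^{v/t})$ and is built within the same bound. A running time of $\bigO(n^{t-\varepsilon})$ therefore decides satisfiability in time $\bigO(c^t\,2^{(1-\varepsilon/t)v})$, which refutes SETH.

\emph{Graph reachability.} Let $E$ be the reflexive closure of the edge relation of a directed graph on $[N]$. The program has a loop $\istep(1,E)$ at its start node, and an edge $\itest(1,1,\{(N,N)\})$ to its final node. It accepts exactly when vertex $N$ is reachable from vertex $1$. This reduces non-reachability, which is \NL-complete \cite{Immerman88,Szelepcsenyi88}, to each of the three problems in logarithmic space.
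\end{proof}

\subsection{Interpreting the Lower Bounds}

The machines obtained from cliques and formulas are acyclic. For \WRA{} their runs have at most four events. The difficulty of \Cons{\WRA} is therefore already present in following two values through the copies of a machine. Adding threads, variables and loops does not raise the combinatorial exponent above $5/2$.

The construction for \RA{} loses one bank for a concrete reason. If $r_1$ also had a bank with default value $w_1$, then the run in which all $r_i$ return their default values would contain a backward cycle. The machine would violate \RA{} whether or not the program accepts. Under \SRA, the $\po$-edges between writes on different variables exclude this cycle.

\section{Conclusion and Future Work}

We have lowered the time needed to verify \WRA{} from $\bigO(n^5)$ to $\bigO(n^{5/2})$, and shown that \RA{} and \SRA{} can be verified in time $\bigO(n^{2k+1/2})$ for any fixed number $k\ge2$ of threads. Under the combinatorial clique hypothesis, this determines the best exponent of a combinatorial algorithm for \WRA{} and for \SRA.

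Two gaps remain. For \RA, the corresponding exponent lies between $2k-1/2$ and $2k+1/2$, and we have not determined it. For arbitrary algorithms, our SETH bounds for \WRA{} and \SRA{} are a factor $\sqrt n$ below the upper bounds, so algebraic methods may do better. Beyond these questions, Proposition~\ref{prop:reach} does not refer to a consistency model. It applies to any property of register machines whose violations can be followed by a fixed number of tokens in the sense of Definition~\ref{def:tokens}, and it would be useful to know which other models have this form.

\end{document}
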